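\documentclass[12pt]{article}
\begin{document}

\begin{center}
\uppercase{\bf Ordering the Jumps in Peg Solitaire}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 20pt

\centerline{\bf Abstract}
\noindent
We determine exactly when an unordered list of peg solitaire jumps can be arranged into a legal game. The answer is a cut condition which can be tested in polynomial time, and it holds on every board, with or without diagonal jumps. We use it to decide any problem on an $N$-hole board in the square lattice in time $2^{O(\sqrt N)}$. A solution with the fewest moves can be found in time $2^{O(\sqrt N\log N)}$. When both diagonals are allowed and the board may have any shape, both exponents are optimal up to a constant factor, assuming the Exponential Time Hypothesis.

\baselineskip=15pt
\vskip 30pt

\section*{\normalsize 1. Introduction}

In peg solitaire, a \textbf{jump} uses three consecutive holes in a line. The first two must be full and the third empty, and the jump reverses all three. Lines are rows and columns in \textbf{4-move} solitaire. One diagonal direction is added in \textbf{6-move} solitaire, and both in \textbf{8-move} solitaire. For us a \textbf{board} is any set of $N$ holes in the square lattice, and a position is identified with its set of full holes. A \textbf{problem} asks us to play from a position $A$ to a position $B$. A \textbf{move} is a run of consecutive jumps by one peg, and a shortest solution is one with the fewest moves.

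Bell \cite{Bell} studied two questions on five boards in 8-move solitaire: which single vacancy to single survivor problems can be solved, and how short can a solution be? Several of his answers need a search through board positions, of which there are up to $2^N$. Position classes and resource counts \cite{Beasley,WW} cannot replace such a search, because they only show that problems are impossible.

Both of those tests ignore the order of play. So does the stronger test which asks, by integer programming, for a list of jumps with the correct net effect. Kiyomi and Matsui \cite{KM} use this program to prune a backtracking search. Ramar\'e \cite{Ramare} strengthens it to a quadratic test, and remarks that no non-trivial sufficient condition is known. What must be added to the integer program to make it exact?

Theorem 1 answers this question. Solvability is NP-complete \cite{UI}, so some difficulty has to remain, but it all lies in choosing the jumps: they can be ordered in polynomial time whenever an order exists. In Section 3 we deduce that any problem can be decided in time $2^{O(\sqrt N)}$. Recording the order of the jumps along a cut, in the spirit of Ravikumar's work on boards of fixed width \cite{Ravi}, gives only $2^{O(\sqrt N\log N)}$. In Section 4 we see that this slower method also finds shortest solutions. For 8-move solitaire on boards of arbitrary shape, we prove that neither exponent can be improved by more than a constant factor unless the Exponential Time Hypothesis fails.

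The closest earlier results concern easier goals or looser rules. Helleloid, Khalid, Moulton and Wood \cite{HKMW}, and Gual\`a, Leucci, Natale and Tauraso \cite{GLNT}, show that stacking pegs does not help to bring a peg to a target hole. There one may discard unwanted jumps, which is not possible when the whole final position is prescribed. Milans and Clark \cite{MC} characterize the orderable lists of moves in graph pebbling, where a vertex holds any number of pebbles and a landing is never blocked.

\vskip 30pt
\section*{\normalsize 2. Playable lists of jumps}

\subsection*{\normalsize 2.1 Balance and the cut condition}

The two holes emptied by a jump are its \textbf{sources}, and the jump \textbf{lands} in the third. In this section we use nothing about these three holes except that they are distinct, so the results also hold in higher dimensions and on graphs.

A \textbf{list} $J$ is a finite unordered collection of jumps. Repeats are allowed, and are treated as different jumps. Let ${\rm in}(v)$ count the jumps of $J$ landing at $v$, and ${\rm out}(v)$ those with source $v$. Write $A(v)=1$ if $v\in A$, and $A(v)=0$ otherwise. The list is \textbf{balanced} if
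\begin{equation}
A(v)+{\rm in}(v)-{\rm out}(v)=B(v)\quad\mbox{for every hole } v.
\label{bal}
\end{equation}
It is \textbf{playable} if its jumps, in some order, form a legal game from $A$ to $B$. Every playable list is balanced.

A jump \textbf{leaves} a set of holes $C$ if it has a source in $C$ and lands outside $C$. Let $e(C)$ be the number of jumps of $J$ leaving $C$. Let $a(C)=1$ if $C$ has an empty hole in position $A$, and let $b(C)=1$ if $C$ has a peg in position $B$. Otherwise these numbers are zero. The \textbf{cut condition} is
\begin{equation}
a(C)+b(C)+e(C)\ge 2\quad\mbox{whenever a jump of $J$ lands in $C$.}
\label{cut}
\end{equation}

For example, take six holes in a row, with $A=111011$ and $B=000100$. The list 1-3, 4-2, 2-4, 6-4 is balanced, and could be played if pegs could be stacked. It fails (\ref{cut}), because $C=\{2,3\}$ has $a(C)=b(C)=0$ and $e(C)=1$.

\subsection*{\normalsize 2.2 The ordering theorem}

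{\bf Theorem 1} A balanced list is playable if and only if it satisfies the cut condition.

{\it Proof:} Suppose $J$ is played and some jump lands in $C$. The first such jump needs an empty hole in $C$, so either $a(C)=1$ or an earlier jump left $C$. The last such jump puts a peg in $C$, so either $b(C)=1$ or a later jump leaves $C$. This proves (\ref{cut}).

For the converse we use induction on $|J|$, the empty list being trivial. It is enough to find one legal jump after which the remaining list still satisfies the cut condition. (This plan, and the use of (\ref{sub}) below, follow Lov\'asz's proof of Edmonds' branching theorem \cite{Lovasz}.) Call a legal jump of $J$ \textbf{bad} if it destroys the condition. We will show that there are more legal jumps than bad ones.

We need only consider subsets of the set $V$ of holes touched by $J$. Let $E$ consist of the holes of $V$ that are empty in $A$. It is nonempty, by (\ref{cut}) with $C=V$. Add a new hole $\omega$, and an artificial jump $\beta$ which lands at $\omega$ and has all the holes of $B\cap V$ as sources. From now on we count $\beta$ among the jumps, but not among the legal jumps. The number of jumps leaving $C\subseteq V$ is then
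$$g(C)=b(C)+e(C).$$
For nonempty $C$ we have $g(C)\ge1$. This follows from (\ref{cut}) if a jump lands in $C$, and otherwise any jump touching $C$ leaves it. By considering each jump separately we also have
\begin{equation}
g(C\cap D)+g(C\cup D)\le g(C)+g(D).
\label{sub}
\end{equation}

A \textbf{route} from $v$ is a sequence of jumps in which $v$ is a source of the first, and each jump lands at a source of the next. It is \textbf{complete} if it ends with $\beta$. Every $v\in V$ has a complete route, since otherwise $v$ and the holes reachable from it would form a set with $g=0$.

\medskip
\noindent\textit{Step 1: counting legal jumps.}
If $z\in E$, then by (\ref{bal}) exactly ${\rm in}(z)$ jumps have source $z$. Let $r(z)$ be the number of these that land outside $E$. There are $\sum_{z\in E}{\rm in}(z)$ jumps landing in $E$, and at most $\sum_{z\in E}({\rm in}(z)-r(z))$ of them have a source in $E$. The others are legal, so
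\begin{equation}
\#\{\mbox{legal jumps}\}\ge\sum_{z\in E}r(z).
\label{legal}
\end{equation}

\noindent\textit{Step 2: two types of bad jump.}
Suppose a legal jump $j$ lands at $z$, and that (\ref{cut}) fails for $C$ after $j$ is played.

If $z\notin C$, then $a(C)$ has not decreased, so $j$ leaves $C$. Now $C$ has an empty hole, so the failure means that $g(C)$ has dropped from 1 to 0. Since (\ref{cut}) held before, $C$ meets $E$.

If $z\in C$, then $g(C)$ is unchanged. The failure means that $g(C)=1$ and that $C$ is now full. Thus every bad jump has at least one of the following types, both defined before $j$ is played.
\begin{enumerate}
\item[I.] $j$ is legal, and is the only jump leaving some set $C$ which meets $E$.
\item[II.] $j$ is legal and lands at $z$, and there is a set $C$ such that $g(C)=1$, $C\cap E=\{z\}$, no source of $j$ is in $C$, and some jump other than $j$ lands in $C$. We call $C$ a \textbf{witness} for $j$.
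\end{enumerate}

\noindent\textit{Step 3: jumps of type I.}
Say that $z\in E$ \textbf{owns} a jump $k$ if
\begin{itemize}
\item $k$ lands in $E\cup\{\omega\}$,
\item every complete route from $z$ uses $k$, and
\item some route from $z$ ends with $k$ and has all its earlier landings in full holes.
\end{itemize}
A hole owns at most one jump. For suppose $z$ owns both $k$ and $k'$. Take a complete route from $z$ and look at the last appearance of either jump, say of $k'$. Replace the route up to that point by the route to $k'$ through full holes. The result is a complete route avoiding $k$, a contradiction.

Call $\beta$ and the jumps of type I \textbf{special}. Each special jump $k$ is the only jump leaving some set $C$ which meets $E$ (for $\beta$, take $C=V$). Follow a complete route from a hole of $C\cap E$ until it first uses $k$. Up to this point it stays in $C$, and the last empty hole it visits, counting its starting hole, owns $k$.

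Put $o(z)=1$ if $z$ owns a special jump, and $o(z)=0$ otherwise. We have shown that
\begin{equation}
1+\#\{\mbox{jumps of type I}\}\le\sum_{z\in E}o(z).
\label{one}
\end{equation}

\noindent\textit{Step 4: jumps of type II.}
Let $q(z)$ be the number of jumps of type II landing at $z$. We claim that
\begin{equation}
o(z)+q(z)\le r(z)\quad\mbox{for every } z\in E.
\label{two}
\end{equation}
If $o(z)=1$, consider the first jump on the route from $z$ through full holes to its special jump. Either it lands in a full hole, or it is the special jump itself. In the second case it is not legal, having an empty source, so it is $\beta$. In both cases $r(z)\ge1$. This proves (\ref{two}) when $q(z)=0$.

Now let $q(z)>0$. Among all witnesses for jumps landing at $z$, take a smallest one $C$, and let it be a witness for $j$.

Some jump $j^*$ with a source in $C$ lands at $z$. Suppose not. Then every jump leaving $C\setminus\{z\}$ leaves $C$, so the full set $C\setminus\{z\}$ has $g\le1$. By (\ref{cut}) no jump lands in it. Hence every jump with source $z$ leaves $C$, which gives ${\rm in}(z)\le1$. But then $j$ is the only jump landing in $C$, and $C$ is not a witness.

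The jump $j^*$ is not of type II. If it had a witness $C^*$, then $g(C\cap C^*)=1$ by (\ref{sub}). As $j\ne j^*$ lands at $z$, the set $C\cap C^*$ would also be a witness for $j^*$. It omits the source of $j^*$ lying in $C$, so it would be smaller than $C$. Therefore $q(z)\le{\rm in}(z)-1$.

If $r(z)={\rm in}(z)$, this proves (\ref{two}). Otherwise some jump $k$ with source $z$ lands in $E$. It leaves $C$, so it is the only jump that does. It follows that $r(z)={\rm in}(z)-1$ and that $z$ owns $k$. Since $k$ is neither legal nor $\beta$, we have $o(z)=0$, and again (\ref{two}) holds.

\medskip
Summing (\ref{two}) over $E$ and using (\ref{legal}) and (\ref{one}), we find that the legal jumps outnumber the bad jumps. This completes the proof.

\medskip
{\bf Corollary} In polynomial time we can decide whether a list is playable, and find a legal order if it is.

{\it Proof:} Form a network with a node for each hole and each jump, and with arcs from the sources of a jump to the jump, and on to its landing hole. Add two terminal nodes, one fed by the empty holes of $A$ and one by the full holes of $B$. Give the jump nodes and terminal nodes capacity 1. By the max-flow min-cut theorem, (\ref{cut}) says that every landing hole can send two units of flow to the terminals. To order the list, repeatedly play any legal jump after which this test is still passed.

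\medskip
In particular, the problem that starts with only $u$ vacant and ends with one peg at $v$ is solvable exactly when some balanced list has the following property. From each landing hole there are two routes with no jump in common, one ending at $u$ and one at $v$ (a route may be empty).

\subsection*{\normalsize 2.3 A determinant test}

For computation we need an algebraic form of the cut condition. Let $J$ be balanced, and give each $j\in J$ an integer \textbf{label} $t_j$ with $0<t_j<N$. The labels need not be distinct or describe a legal order. To each hole $v$ attach an unknown function $p_v(t)=\alpha_v+\gamma_vt$. The following equations are \textbf{available} to $v$:
\begin{enumerate}
\item[(i)] $p_v(t_j)=p_z(t_j)$, if $j\in J$ has source $v$ and lands at $z$;
\item[(ii)] $p_v(0)=0$, if $v\notin A$ or ${\rm in}(v)=0$;
\item[(iii)] $p_v(N)=0$, if $v\in B$ or ${\rm in}(v)=0$.
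\end{enumerate}
A \textbf{certificate} for $J$ is a choice of labels, and of two available equations for each hole, such that the resulting $2N\times2N$ matrix is nonsingular. Linial, Lov\'asz and Wigderson \cite{LLW} use linear systems in a similar way to detect connectivity in graphs.

\medskip
{\bf Theorem 2} A balanced list is playable if and only if it has a certificate.

{\it Proof:} Given a legal order, label the jumps $1,2,\ldots$ as they are played. If ${\rm in}(v)=0$, choose (ii) and (iii), which force $p_v=0$.

For a landing hole $v$, let $s_v=0$ if $v\notin A$, and otherwise let $s_v$ be the time at which $v$ is first emptied. Let $f_v=N$ if $v\in B$, and otherwise let $f_v$ be the time at which $v$ is last emptied. Every landing at $v$ occurs strictly between $s_v$ and $f_v$. Choose the two equations belonging to these two times.

Suppose there is a nonzero solution. Maximize $|p_v(t)|$ over landing holes $v$ and real $t\in[s_v,f_v]$, and among the maximizers take $t$ as large as possible. A linear function whose absolute value is largest at an interior point is constant, so $t$ is $s_v$ or $f_v$. Since $p_v(t)\ne0$, the equation at time $t$ has type (i). It gives $p_z(t)=p_v(t)$ with $s_z<t<f_z$. Then $p_z$ is constant and the maximum is also attained at $f_z>t$, a contradiction.

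Conversely, suppose $J$ is not playable. By Theorem 1, (\ref{cut}) fails for some $C$. Removing from $C$ the holes where no jump lands does not increase $a$, $b$ or $e$, so we may assume there are none. We show that the $2|C|$ equations chosen for $C$ are always dependent.

If $e(C)=0$, they involve only the $2|C|$ unknowns of $C$, and types (ii) and (iii) cannot both occur. They have a nonzero solution: either $p_v(t)=t$ for all $v\in C$, or $p_v(t)=t-N$ for all $v\in C$.

If $e(C)=1$, let $j$ leave $C$ and land at $z$. Only type (i) occurs, and the equations involve the $2|C|+2$ unknowns of $C\cup\{z\}$. We may choose $p_z$ and a number $c$ freely, and put $p_v(t)=p_z(t)+c(t-t_j)$ for all $v\in C$. These solutions form a space of dimension 3, so the rank is at most $2|C|-1$.

\vskip 30pt
\section*{\normalsize 3. Deciding solvability}

Our lower bounds assume the \textbf{Exponential Time Hypothesis} (ETH). It implies that satisfiability cannot be decided in time $2^{o(n)}$ for formulas with at most $n$ variables and at most $n$ clauses, each of at most three literals \cite{IPZ}. The usual replacement of a variable by a cycle of copies lets us assume, when we wish, that each variable occurs at most three times.

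\medskip
{\bf Theorem 3} Suppose we are given a board with $N$ holes and positions $A$ and $B$.
\begin{enumerate}
\item In 4-, 6- or 8-move solitaire, we can find a solution, or show that none exists, in deterministic time $2^{O(\sqrt N)}$.
\item Under ETH, solvability in 8-move solitaire cannot be decided in time $2^{o(\sqrt N)}$.
\end{enumerate}

\subsection*{\normalsize 3.1 Scanning the board}

The first lemma is Conway's weighting argument, used in the same way for 4-move solitaire in \cite{Ravi,Ramare}. Distance means the number of king's steps in the lattice.

\medskip
{\bf Lemma 1} In any game, at most 441 jumps land at a given hole $v$.

{\it Proof:} Give weight $(2/3)^d$ to a peg at distance $d$ from $v$. The total weight is at most $1+\sum_{d\ge1}8d(2/3)^d=49$. The sources of a jump weigh at least $2/3+4/9=10/9$ times as much as its landing hole. So no jump gains weight, and each jump landing at $v$ loses at least $1/9$.

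\medskip
We discard holes that lie in no possible jump, after checking that $A$ and $B$ agree there. We then scan the possible jumps, at most $8N$ in number, one at a time. At any stage a hole is \textbf{finished} if all the possible jumps touching it have been scanned, \textbf{new} if none has, and \textbf{open} otherwise.

\medskip
{\bf Lemma 2} The scan can be arranged so that only $O(\sqrt N)$ holes are open at any stage.

{\it Proof:} Let $s=\lceil\sqrt N\rceil$. Mark every $s$th row, choosing the offset so that the marked rows contain at most $s$ holes. Each marked row begins a band of $s$ rows. Sort the jumps by the band in which they land, and then by the column.

An open hole $v$ is touched by a scanned jump and an unscanned one. If they land in different bands, one of them uses a hole in a marked row, and $v$ is within distance 2 of that hole. There are at most $25s$ such $v$. Otherwise $v$ is within distance 2 of both the current band and the current column, which allows at most $5(s+4)$ more.

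\subsection*{\normalsize 3.2 The algorithm}

{\it Proof of Theorem 3, part 1:} We look for a balanced list with a certificate, using the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof \cite{BCKN}.

When a jump is scanned, we choose how many copies to use (at most 441), their labels, and which of their equations (i) to take. When a hole becomes finished, we choose its equations (ii) and (iii), and check that it satisfies (\ref{bal}) and has exactly two equations. The choices made so far form a \textbf{partial certificate}. Its \textbf{signature} records, for each open hole, the current values of ${\rm in}$ and ${\rm out}$ and the number of equations taken. With $w$ holes open there are $2^{O(w)}$ signatures.

Partial certificates with the same signature have the same number of rows, and allow the same future choices. Their rows are zero in the columns of new holes, while all future rows are zero in the columns of finished holes. Expand the final determinant along the rows already chosen. The only minors of these rows that contribute are those using all the finished columns and a subset of the $2w$ open columns. Collect them in a vector, of length at most $4^w$. For fixed future choices, the determinant is a linear function of this vector.

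For each signature we therefore keep only a set of partial certificates whose vectors form a basis for the span of those generated. If a discarded one can be completed to a nonzero determinant, then the same completion works for one that is kept.

Each step extends each of the $2^{O(w)}$ kept objects in $N^{O(1)}$ ways, and then performs Gaussian elimination on integers with polynomially many digits. By Lemma 2 the total time is $2^{O(\sqrt N)}$. By Lemma 1 and Theorem 2 we find a certificate exactly when the problem is solvable, and the Corollary then orders its jumps.

\subsection*{\normalsize 3.3 A matching lower bound}

A \textbf{track} is a sequence of holes $h_0,h_1,\ldots,h_{2r}$ in which each triple $h_{2i},h_{2i+1},h_{2i+2}$ forms a jump. We speak of its even and odd holes according to their index. If the odd holes are full and the way is clear, a peg can run from either end to the other.

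A track can turn through $45^\circ$ or $90^\circ$ at an even hole. Two diagonal tracks on opposite checkerboard colors can cross without sharing a hole. An isolated turn or crossing involves only two straight lines, so it creates no jumps except along the tracks.

\medskip
{\it Proof of Theorem 3, part 2:} Repeat literals so that each clause has exactly three. For each occurrence of a literal, make a \textbf{bar} of three consecutive holes $x,y,z$ in a row. Join the bars of each variable end to end by tracks, forming a ring. Going forward round the ring, we meet $z$ before $x$ in a positive occurrence, and $x$ before $z$ in a negative one. For each clause make one hole, and join it by tracks to the holes $y$ of its three bars.

Position $A$ consists of all holes $x$ and $y$, the clause holes, and the odd holes of the tracks. Position $B$ consists of the holes $z$.

Every track turns two steps from each end. At a bar, the tracks start from the left, middle and right holes in directions $(-1,1)$, $(1,-1)$, $(1,1)$, and then turn left, down and right, respectively. At a clause hole they start in directions $(-1,-1)$, $(0,1)$, $(1,-1)$, and then take directions $(-1,0)$, $(1,1)$, $(1,0)$. No further lines of three holes are formed.

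Draw the rings as long horizontal loops, one above another, with the bars on their lower sides. Give each bar its own vertical strip, with the three strips of a clause side by side, and put the clause holes at the bottom. The only crossings are between a clause track and a ring. Give the holes $y$ and the clause holes even coordinates. Then diagonal parts of clause tracks and of rings have opposite colors, so they can cross as described. The board has $N=O(n^2)$ holes, and it remains to show that the problem is solvable exactly when the formula is satisfiable.

Given a satisfying assignment, select one true bar in each clause, and play as follows.
\begin{enumerate}
\item Play $x$-$z$ in every unselected bar.
\item Run each clause peg to one of its unselected holes $y$. Run the peg from its selected $y$ through the clause hole to the other.
\item Play $z$-$x$ in every true unselected bar. Now true bars have only $x$ full, and false bars have $y$ and $z$ full.
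\item Run one peg along every ring track, forward if the variable is true and backward if it is false.
\item Play $x$-$z$ in every false bar. This gives $B$.
\end{enumerate}

Conversely, take any solution. On each track there is exactly one jump over $h_1$ and one over $h_{2r-1}$. They cannot both point into the track, or a peg would remain there. They cannot both point out, since no peg could then reach an interior even hole. So each track takes one peg from one end and delivers one to the other. Write $\varepsilon=-1$ and $\varepsilon=+1$ for these two effects.

If a bar sees $f$ jumps $x$-$z$ and $f'$ jumps $z$-$x$, then (\ref{bal}) gives
$$f-f'=1+\varepsilon_x=1-\varepsilon_z,\qquad f+f'=1+\varepsilon_y.$$
Thus $\varepsilon_z=-\varepsilon_x$, and all the tracks of a ring point the same way. Call the variable true if they point forward. A false bar has $\varepsilon_x=1$, so $f\ge2$ and $\varepsilon_y=1$. By (\ref{bal}) each clause hole receives a peg from one of its tracks. The bar at the other end has $\varepsilon_y=-1$, so it is true.

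\vskip 30pt
\section*{\normalsize 4. Short solutions}

Can the order of play also be eliminated when we count moves? Following Bell \cite{Bell}, call a hole a \textbf{corner} if it is not the middle of any possible jump. A peg in a corner cannot be captured there, so clearing $m$ occupied corners takes at least $m$ moves. This count is one term of Bell's A* heuristic, and we will see that it is already hard to tell whether it is attained.

\medskip
{\bf Theorem 4} Suppose we are given a board with $N$ holes and positions $A$ and $B$.
\begin{enumerate}
\item In 4-, 6- or 8-move solitaire, a shortest solution, if there is one, can be found in time $2^{O(\sqrt N\log N)}$.
\item Under ETH, no algorithm running in time $2^{o(\sqrt N\log N)}$ decides, given $m$, whether there is a solution of at most $m$ moves in 8-move solitaire. This holds even if $B$ has one peg. It also holds if a balanced list is supplied, and we ask only whether that list can be played in at most $m$ moves.
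\end{enumerate}

\subsection*{\normalsize 4.1 Finding a shortest solution}

{\it Proof of part 1:} Tag each jump of a solution with $(\mu,h,i)$, meaning that it is the $i$th jump of move number $\mu$, which began at hole $h$. Order the tags lexicographically. At every hole $v$ the following conditions hold.
\begin{itemize}
\item The jumps touching $v$ have distinct tags. Taken in order, they alternately fill and empty $v$ in a way that leads from $A(v)$ to $B(v)$.
\item If a jump starts at $v$ with tag $(\mu,h,i)$, then either $i=1$ and $h=v$, or a jump tagged $(\mu,h,i-1)$ lands at $v$.
\end{itemize}
Conversely, suppose a list with tags in the range $1\le\mu,i\le N$ satisfies these conditions. All its tags are distinct, because by induction on $i$ two jumps with the same tag would start at the same hole. Sorting by tags gives a legal game, in which the jumps sharing $(\mu,h)$ are consecutive jumps by one peg.

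We therefore want to minimize the number of tags with $i=1$. Scan as in Lemma 2, keeping a cheapest partial list for each record of the tagged jumps touching the open holes. By Lemma 1 there are $N^{O(\sqrt N)}$ records, which proves part 1.

\medskip
For part 2 we take a formula of size $n$, with each variable occurring at most three times. In polynomial time we will turn it into an equivalent problem on $N=O(n^2/\log^2n)$ holes. Then $\sqrt N\log N=O(n)$, and the result follows. The saving over Section 3.3 comes from letting a track carry about $\log n$ bits, recorded in the time at which it is used.

\subsection*{\normalsize 4.2 From formulas to choice systems}

A \textbf{choice system} has constants $0,1,\ldots,K+1$ and a sequence of \textbf{nodes}. Each node has an interval of permitted values, and a set of \textbf{parents}, which are constants or earlier nodes. The system is satisfiable if each node can copy the value of one parent so that all values are permitted. When no interval is mentioned, every value is permitted.

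Let $s=\lceil\sqrt n\rceil$. Divide the variables into at most $s$ \textbf{row classes} of size at most $s$. Two clauses conflict if they use variables from a common row class, so a clause conflicts with at most $9s$ others. Place the clauses one at a time into $10s+1$ \textbf{column classes} of size at most $s$, keeping conflicting clauses apart. This is possible because at most $s$ classes are ever full.

We may assume $n$ is large. Put
$$d=\lfloor(\log_3n)/10\rfloor,\qquad K=3^d,\qquad L=\lceil s/d\rceil,$$
so that $K\le s$ and $K^2=O(L)$. Split each class into at most $L$ groups of size at most $d$. Each group becomes a node with parents $1,\ldots,K$. The values of a variable group $X$ stand for truth assignments to its variables. The values of a clause group $Y$ stand for selections of one literal from each of its clauses. In both cases every possibility is represented.

We must forbid a pair of values $X=x$, $Y=y$ whenever $y$ selects a literal that $x$ makes false. For a given row class and column class, at most one clause is involved, so there are at most $3K^2$ forbidden pairs.

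For each forbidden pair add five nodes $P,Q,P',Q',R$ with parents $0$ and $K+1$, and then six nodes with the following parents and permitted values:
$$\begin{array}{ll@{\qquad}ll}
\{X,P\}: & \le x-1, & \{X,Q\}: & \ge x+1,\\
\{Y,P'\}: & \le y-1, & \{Y,Q'\}: & \ge y+1,\\
\{P,P',R\}: & K+1, & \{Q,Q',R\}: & 0.
\end{array}$$
The values $P=P'=0$ and $Q=Q'=K+1$ always satisfy the first two lines. If $X=x$ and $Y=y$ they are forced, and the last line then makes contradictory demands on $R$. Otherwise one of the four can take the opposite value. It then meets one demand of the last line, and $R$ meets the other. So the system is satisfiable exactly when the formula is.

\subsection*{\normalsize 4.3 From choice systems to circuits}

A \textbf{circuit} consists of a directed path, the \textbf{spine}, and some directed cycles, the \textbf{loops}. Certain pairs of points are \textbf{switches} and certain ordered pairs are \textbf{gates}, all these points being distinct. When a switch is \textbf{thrown}, a traveler arriving at either of its points continues from the other. A \textbf{tour} is a choice of switches to throw such that a traveler starting at the beginning of the spine covers the whole circuit, and passes the first point of each gate before the second.

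Divide the spine into consecutive sections
$$D_0,S_0,D_1,S_1,\ldots,D_{K+1},S_{K+1},D_{K+2},$$
where $S_c$ represents the constant $c$. Represent each node by a loop, joined to each of its parents by a \textbf{parent switch}. Protect each such switch by a \textbf{guard}: a gate whose points lie on the parent, just before and just after the switch. If the node has interval $[l,u]$, add a gate from $D_l$ to its loop, and a gate from its loop to $D_{u+1}$.

\medskip
{\bf Lemma 3} This circuit has a tour if and only if the choice system is satisfiable.

{\it Proof:} Suppose exactly one parent switch of each loop is thrown. This amounts to choosing a parent for every node. The traveler covers everything and respects the guards. A loop whose node has value $c$ is covered during an excursion from $S_c$. So the remaining gates are respected exactly when all values are permitted.

We show that every tour has this form, working from the last node to the first. Consider a loop $Z$, and assume that each later loop has exactly one thrown parent switch. Then an excursion from $Z$ into a later loop always returns to the point where it began.

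If no parent switch of $Z$ is thrown, $Z$ is never reached. Suppose that $r\ge2$ are thrown, numbered cyclically round $Z$. Let $T_i$ be the stretch of the tour that begins at the first guard point of switch $i$, follows $Z$ and its excursions to switch $i+1$, and ends at the second guard point there. These stretches are disjoint. The guard of switch $i+1$ makes $T_{i+1}$ begin before $T_i$ ends, so $T_{i+1}$ precedes $T_i$. This cannot hold all the way round the cycle.

\medskip
{\bf Lemma 4} The circuit can be drawn, with crossings, in a grid of side $O(n/\log n)$, so that the two points of each switch or gate lie at a crossing of their strands.

{\it Proof:} Take a square array of cells, $10s+1$ on a side. The loop of a group in row class $i$ runs along row $i$ and back, and meets $S_c$ in the $c$th cell. Column classes use the columns in the same way. Each of the $2K+5$ sections of the spine visits every cell, and does so a bounded number of times. The eleven loops for a forbidden pair, with their switches and gates, lie in the cell where its row and column meet.

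Each cell now contains $O(L+K^2)=O(L)$ switches, gates and connecting strands. Giving each of these a bounded number of rows and columns of its own, we can draw the cell in a square of side $O(L)$. The whole drawing has side $O(sL)=O(n/\log n)$.

\subsection*{\normalsize 4.4 From circuits to boards}

Rotate the drawing through $45^\circ$ and enlarge it by a constant factor. We replace the spine and the loops by chains of \textbf{lanes}. A lane is a track whose first jump is horizontal or vertical, and whose other jumps are diagonal. The last hole of each lane serves as the hole $h_1$ of the next.

At such a \textbf{joint}, up to rotation, the old lane arrives through the holes $(-i,-i)$, $i\ge0$. The new lane has $h_0=-u$ and $h_1=(0,0)$, and continues through $u+(i,i)$, $i\ge0$, where $u$ is any of the four unit vectors. The only lines of three holes here are $h_0,h_1,h_2$ and those along the two diagonals. In particular, $h_0$ is a corner.

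Straight diagonal parts of two lanes cross in one of three ways:
\begin{enumerate}
\item At an ordinary crossing they have opposite colors and share no hole.
\item At a switch they share a hole that is even in both lanes.
\item At a gate they share a hole that is odd in the first lane and even in the second.
\end{enumerate}
A joint shifts the chain by any unit vector we like. So a bounded number of joints and turns between crossings gives the alignment required. We keep joints, turns and crossings well apart, and use enough joints that no lane has more than one crossing. The board is the union of the lanes, and by Lemma 4 it has $O(n^2/\log^2n)$ holes.

In position $A$, each lane has a peg at $h_0$, its \textbf{runner}, and pegs at $h_3,h_5,\ldots$. The first lane of the spine also has a peg at $h_1$. Position $B$ has one peg, at the end of the spine. Let $m$ be the number of lanes, which is the number of occupied corners. Let $J$ be the list of all forward jumps $h_{2i}$-$h_{2i+2}$ of all lanes. This list is balanced.

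\medskip
{\it Proof of Theorem 4, part 2:} Given a tour, move the runners in the order in which the traveler meets them. Each captures the peg at its $h_1$ and runs to the end of a lane, changing lanes if it meets a thrown switch. At a gate, the shared hole has been cleared before the second runner needs it. This solution has $m$ moves, and its list of jumps is $J$ whichever switches are thrown.

Conversely, consider any solution with at most $m$ moves. All $m$ runners begin in corners and must leave them. So each runner makes exactly one move, and no other peg moves.

A runner stays on the even holes of its own lane, or of the two lanes of its switch. The only other possibility is that the second runner at a gate turns along the first lane. To do so it would have to capture the first runner, stopped beside the shared hole. That runner has already cleared the shared hole, so it stands just beyond it. But then the next odd hole is still full, and the jump is blocked.

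The last odd peg of every lane must be captured, and a runner cannot retrace its steps. So every runner goes forward to the end of a lane, and the two runners at a switch take different exits. This tells us which switches to throw.

Each runner, except the first on the spine, can move only after the runner that finishes at its $h_1$. This relation has no cycles, because it increases time. It therefore links all the runners in one chain, which is both the traveler's path and the order of play. At each gate, the second runner cannot land in the shared hole until the first has cleared it. So we have a tour.

By Lemma 3, the formula is satisfiable if and only if there is a solution of at most $m$ moves, and if and only if $J$ can be played in at most $m$ moves. Since $\sqrt N\log N=O(n)$, the proof is complete.

\vskip 30pt
\section*{\normalsize 5. Conclusions}

The balance equations (\ref{bal}) and the cut condition (\ref{cut}) describe the solvable problems completely, without referring to the order of play. Table~\ref{tab} compares the cost of finding a solution with the cost of finding a shortest one. Under ETH the second task is strictly harder in 8-move solitaire, and its lower bound remains when the jumps are supplied.

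\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & any solution & shortest solution\\
\hline\hline
list of jumps supplied & polynomial & \rule{0pt}{15pt}$2^{O(\sqrt N\log N)}\;\dagger$\\
\hline
only $A$ and $B$ supplied & \rule{0pt}{15pt}$2^{O(\sqrt N)}\;\dagger$ & $2^{O(\sqrt N\log N)}\;\dagger$\\
\hline
\end{tabular}
\caption{Running times on $N$-hole boards ($\dagger$: exponent optimal up to a constant factor under ETH, for 8-move solitaire on boards of arbitrary shape). For the upper right entry, restrict the scan of Section 4.1 to the supplied list.}
\label{tab}
\end{center}
\end{table}

The constants in our two scans are large, and we do not expect them to compete with Bell's searches on boards of about 40 holes. The cut condition may be more useful there. A violated set is found by a small flow computation, and can be added to the integer program as a new constraint.

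Our lower bounds use boards made of thin tracks, and they rely on two diagonals being able to cross without sharing a hole. We have not proved them for Bell's diamond boards, or for problems that start from a single vacancy. We also do not know whether shortest solutions in 4-move solitaire can be found in time $2^{O(\sqrt N)}$.

\vskip 30pt
\end{document}
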